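# A Scaling Law for Semantic Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous autoregressive language models emit $K$ tokens per step, in the hope that this semantic bandwidth is a new axis of scaling. The hope fails if a step that emits $K$ tokens must be $K$ times larger. We prove that it need not be, for all $n$-gram models, hidden Markov models and probabilistic context-free grammars. Any such model with $S$ parameters can be replaced by a feed-forward circuit of size $(S+K)^{1+o(1)}$ that maps noise to the next $K$ tokens. On every data distribution, the excess cross-entropy grows by at most a factor $1+o(1)$ and a polynomially small additive term. This gives a tight scaling law. For languages that $S$ parameters fit to excess loss $S^{-a}$, the minimax excess loss with $C$ operations per token is $(CK)^{-a+o(1)}$. The saving requires giving up likelihoods: under the nonuniform Strong Exponential Time Hypothesis, computing accurate chunk probabilities takes $(SK)^{1-o(1)}$ operations.

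## 1 Introduction

A dense language model computes with all of its parameters for every token it writes. Scaling laws (Kaplan et al., 2020) therefore tie its loss to its compute per token. Shao et al. (2025) proposed to loosen this tie. Their Continuous Autoregressive Language Models (CALM) turn noise into a chunk of $K$ tokens in one step, and they call $K$ the semantic bandwidth. Their experiments show a gain at $K=4$ and a drop in quality at $K=8$. They conjecture that larger models support larger $K$, and they ask for a scaling law with $K$ as a variable.

It is not clear that such a law should be favorable. Which part of a model's knowledge is needed for the second token depends on the first token. The direct way to produce a chunk thus consults the parameters $K$ times and saves nothing. Parallel decoding methods reduce the number of sequential steps, but generally not the number of operations.

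We show that almost the full factor $K$ can be saved for the classical families of language models, with no assumption on mixing or on the data.

- **Loss-preserving generation (Section 2.2).** Every grammar with $S$ rules has a $K$-token generator of size $(S+K)^{1+o(1)}$ and depth $(S+K)^{o(1)}$. The two are close in Rényi divergence, so the generator inherits the grammar's loss even on text that the grammar models badly.
- **A tight scaling law (Section 2.3).** A parameter law $S^{-a}$ becomes the compute law $(CK)^{-a+o(1)}$, and this exponent is optimal. Bandwidth enters the law with the same exponent as compute.
- **The cost of likelihood (Section 2.4).** Under a standard hypothesis, a model that must report its chunk probabilities gets no polynomial saving.
- **The construction (Section 3).** We build a fault-tolerant parallel sampler for Markov chains and reduce context-free generation to it.

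These are asymptotic statements about what fixed networks can represent. The circuits are wide and sparse, and we make no claim that gradient descent finds them.

## 2 Scaling the Semantic Bandwidth

### 2.1 Models and Generators

**Grammars.** A grammar with $S$ parameters has at most $S$ rules $A\to x\beta$. Here $A$ is a nonterminal, $x$ is a token, and $\beta$ is a string of at most two nonterminals. The rules of each nonterminal carry probabilities summing to one. A stack initially holds unlimited copies of the start symbol. Each step pops $A$, draws one of its rules, emits $x$ and pushes $\beta$.

Rules $A\to xB$ give all hidden Markov and $n$-gram models. A grammar in Chomsky normal form is covered by letting its binary rules emit a blank. Blanks then make up less than half of each finished sentence. Unlike a finite-state model, a grammar can reach exponentially many configurations within one chunk.

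**Generators.** A generator of bandwidth $K$ is a Boolean circuit with gates of fan-in two, some of whose inputs are fresh random bits. Its memory is a stack of words, initially all zero. In each step it pops $K$ words, emits $K$ tokens and pushes at most $2K$ words. The word length is arbitrary, but inputs and outputs count toward the size. The *compute per token* is $C=\text{size}/K$.

This is the usual accounting for a network whose computation graph does not depend on its input. In particular, a table lookup is not free. Each gate can be realized by a constant number of ReLU units.

**Loss.** Write $\mu_T$ for the law of the first $T$ tokens of a process $\mu$. The excess cross-entropy of a model $Q$ on data $\mu$ is
$$\mathcal L(\mu,Q)=\sup_{T\ge1}\frac1T\,\mathrm{KL}(\mu_T\|Q_T).$$
We write $\log$ for $\log_2$.

### 2.2 Loss-Preserving Generation

It is not enough to imitate a model $P$ in total variation. If $P$ has positive excess loss, real chunks may all lie in a set whose $P$-probability is exponentially small in $K$. A sampler that is correct with high probability can miss this set entirely. We therefore control the Rényi divergence
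$$R_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbb E_P\big[(P/Q)^{\alpha-1}\big].$$

**Theorem 1.** *Let $\alpha\ge2$ and $0<\epsilon<1/2$, and put*
$$\Lambda=\alpha\log(SK/\epsilon),\qquad \Gamma=\Lambda\,2^{\sqrt{\log K\,\log\Lambda}}.$$
*Every grammar $P$ with $S$ parameters has a generator $Q$ of bandwidth $K$, size $(S+K)\Gamma^{O(1)}$ and depth $\Gamma^{O(1)}$ such that $R_\alpha(P_T\|Q_T)\le\epsilon\lceil T/K\rceil$ for all $T$. For every data distribution $\mu$ and every $T$,*
$$\mathrm{KL}(\mu_T\|Q_T)\le\frac{\alpha}{\alpha-1}\,\mathrm{KL}(\mu_T\|P_T)+\epsilon\lceil T/K\rceil. \tag{1}$$

See Appendix A.5 for the proof. The implied constants are absolute. For $\alpha=\log(SK)$ and $\epsilon=(SK)^{-O(1)}$, we have $\Gamma=(S+K)^{o(1)}$. At $K=S$, a model with $S$ parameters thus costs only $S^{o(1)}$ operations per token.

### 2.3 The Scaling Law

The generator depends only on $P$. Suppose that a grammar with $S$ parameters, trained on $N$ tokens, reaches excess loss $f(S,N)$. By (1), essentially the same loss is reached with $C=(1+S/K)(S+K)^{o(1)}$ operations per token and no further data. The next theorem shows that this exchange of bandwidth for compute is optimal.

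Let $\mathcal M_a$ be the class of binary processes $\mu$ such that, for every $S\ge2$, some grammar $P$ with $S$ parameters has $\mathcal L(\mu,P)\le S^{-a}$. The process itself need not be a grammar.

**Theorem 2.** *Fix $a>0$. Let $C\to\infty$ with $1\le K\le C^{O(1)}$. Then*
$$\sup_{\mu\in\mathcal M_a}\ \inf_Q\ \mathcal L(\mu,Q)=(CK)^{-a+o(1)},$$
*where $Q$ ranges over generators of bandwidth $K$ and compute per token at most $C$. The same holds if the loss is measured at any single length $T$ with $\log^2(CK)\le T\le CK$.*

See Appendix A.6. Token-by-token generation is the case $K=1$, with loss $C^{-a+o(1)}$. To reach a smaller loss $\mathcal L$ on the same budget, a bandwidth of $\mathcal L^{-1/a}/C$ is necessary and sufficient, up to subpolynomial factors.

### 2.4 The Cost of Likelihood

CALM gives up likelihoods because a softmax over chunks is too large. One might hope that another parametrization would keep both the likelihood and the saving. The nonuniform Strong Exponential Time Hypothesis (SETH) rules this out. It states that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables has no circuits of size $O(2^{(1-\gamma)n})$.

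**Theorem 3.** *Assume nonuniform SETH, fix $\kappa,\gamma>0$, and let $K=\lceil S^\kappa\rceil$. For infinitely many $S$ there is a hidden Markov model $P$ with $S$ parameters for which no circuit of size $(SK)^{1-\gamma}$ maps chunks $x$ to floating-point numbers $\hat Q(x)$ with*
$$\sum_x|\hat Q(x)-P_K(x)|\le(SK)^{-2}.$$

See Appendix A.7. By Pinsker's inequality, the bound applies to the likelihood of every model within KL divergence $(SK)^{-5}$ of $P_K$. Theorem 1 samples at this accuracy with $(S+K)^{1+o(1)}$ gates.

## 3 Likelihood-Free Chunk Generation

A circuit can answer many simultaneous table lookups for about the price of one, by sorting the queries together with the table. We therefore want to generate a chunk in few rounds of lookups, by preparing pieces of text before we know which are needed.

We first treat a Markov chain $M$ with at most $S$ nonzero transitions. A *request* $(s,\ell)$ asks for a walk of $\ell\le K$ steps from $s$. For a large constant $c_0$, put
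$$L=\lceil c_0\Lambda\rceil,\qquad D=\max\big\{L,\lceil2^{\sqrt{\log K\log L}}\rceil\big\},\qquad J=\lceil\log_D\ell\rceil+1 .$$
Then
$$D=\Gamma^{O(1)},\qquad D^J\le D^2\ell,\qquad L^J\le D^3. \tag{2}$$
So we can afford to lose a factor $L^{O(1)}$ on each of $J$ levels, and a factor $D^{O(1)}$ once.

### 3.1 Sketching a Walk

We prepare pieces of the walk that run between randomly chosen landmarks. A piece visits few distinct states, but it may revisit them many times. We cannot pay for these revisits in pieces that are never used. We therefore leave them as gaps, to be filled in later.

**Landmarks.** Modify $M$ so that each step goes to a uniform state with probability $2^{-L}$. Give the states independent ranks $\rho(v)\in\{0,\dots,J\}$ with $\Pr(\rho(v)\ge j)=D^{-j}$. On each visit to $v$, the walk moves instead to a terminal state $\dagger$ with probability $\frac12D^{\rho(v)-J}$. Let $V_j$ consist of $\dagger$ and the states of rank at least $j$, so that $V_{J+1}=\{\dagger\}$.

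A *$j$-segment* from $u\ne\dagger$ is the walk up to its first positive time in $V_j$. Let $P_j(u,\cdot)$ be the law of its endpoint. Considering only the first step gives
$$P_j(u,b)\ge2^{-2L}\qquad(b\in V_j). \tag{3}$$

**Heavy and light endpoints.** Fix $j\le J$ and $u\in V_j\setminus\{\dagger\}$. Start with $H_u=\emptyset$, and write $\lambda_u=P_j(u,V_j\setminus H_u)$. While some $b\notin H_u$ has $P_j(u,b)>\lambda_u/(2DL)$, add it to $H_u$. The final members of $H_u$ are *heavy* and the other endpoints are *light*. Then
$$P_j(u,b)\ge\frac{\lambda_u}{2DL}\ \ (b\text{ heavy}),\qquad P_j(u,b)\le\frac{\lambda_u}{2DL}\ \ (b\text{ light}). \tag{4}$$

Draw $L$ independent uniform colorings of $V_j$ with $8DL^2$ colors. A color class *isolates $b$ at $u$* if it contains $b$ and no other member of $H_u$.

**Targets.** We shall sample $j$-segments conditioned to end in a set from a family $\mathcal F_j$. Let $\mathcal F_{J+1}=\{V_{J+1}\}$. For $F\in\mathcal F_{j+1}$, define on $V_j$
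$$h(u)=P_{j+1}(u,F)\quad(u\ne\dagger),\qquad w(b)=\begin{cases}\mathbf 1[b\in F],&b\in V_{j+1},\\ h(b),&b\notin V_{j+1}.\end{cases}$$
Thus $h(u)=\sum_bP_j(u,b)w(b)$. A bar denotes rounding up to a power of two, with $\bar 0=0$. The *bands* of $F$ are the sets $\{b:\bar w(b)=2^{-i}\}$ for $0\le i\le2L$. The family $\mathcal F_j$ consists of $V_j$, the nonempty color classes, and the nonempty bands of all $F\in\mathcal F_{j+1}$. All targets share the same color classes, which keeps the families small.

**Trials.** For a fixed target $F$, a *trial* at $u$ selects one of the following options with probability proportional to its weight.

- A heavy endpoint $b$, with weight $P_j(u,b)w(b)$.
- A *probe* $(G,m)$, with weight $mP_j(u,G)$. Either $G$ is a color class disjoint from $H_u$ and $m=2\bar h(u)$, or $G$ is a band $\{\bar w=m\}$ with $m>2\bar h(u)$.

Let $Z(u)$ be the total weight. A light endpoint $b$ is *assigned* to its band if $\bar w(b)>2\bar h(u)$, and otherwise to the first color class that isolates it. In both cases $w(b)\le m$.

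Let $U$ be the set of endpoints reached so far. A trial is *idle* if it selects a heavy endpoint in $U$. For $u,b\in U$, put $A(u,b)=\mathbf 1[b\in H_u]\,P_j(u,b)w(b)/Z(u)$. Starting from $u$, the first non-idle trial occurs at $v$ and selects $o$ with probability
$$(I-A)^{-1}(u,v)\cdot\mathrm{weight}(o)/Z(v). \tag{5}$$

**Sketches.** A sketch is a list of single steps and gaps. There are two kinds of gap.

- A *bridge* $(j,u,b)$ stands for a $j$-segment from $u$ conditioned to end at $b$.
- A *run* $(j,A,u,v)$ stands for a sequence $u=u_0,\dots,u_t=v$ with $t\ge0$, drawn with probability proportional to $\prod_iA(u_{i-1},u_i)$ and joined by level-$j$ bridges.

The *completion* of a sketch fills its gaps independently. The level-$0$ call $\mathrm{Sketch}(0,u,F)$ draws one step from $u$, conditioned to land in $F$. Higher levels use Algorithm 1.

> **Algorithm 1: $\mathrm{Sketch}(j+1,u,F)$**
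>
> **Input:** $u\in V_j\setminus\{\dagger\}$ and $F\in\mathcal F_{j+1}$.
>
> Set $U=\emptyset$ and repeat:
> 1. If $U=\emptyset$, draw an option $o$ at $u$. Otherwise draw $(v,o)$ from (5), append the run $(j,A,u,v)$, and set $u=v$.
> 2. If $o$ is a heavy endpoint $b$, append the bridge $(j,u,b)$.
> 3. If $o$ is a probe $(G,m)$, call $\mathrm{Sketch}(j,u,G)$ and let $b$ be its endpoint. If $b$ is assigned to $o$, append this sketch with probability $w(b)/m$. If it is not appended, go to step 1.
> 4. If $b\in V_{j+1}$, return. Otherwise set $u=b$ and add $b$ to $U$.

Call a quantity *negligible* if it is at most $(SKD)^{O(1)}2^{-L}$. For large $c_0$, this is less than $2^{-L/2}$.

**Lemma 1.** *Except with negligible probability over the ranks and colorings, the following hold.*

1. *$|V_j|D^j\le(S+K)D^{O(1)}$, $|\mathcal F_j|\le D^{O(1)}$ and $|H_u|\le4DL^2$. Every $b\in V_j$ is isolated at every $u\in V_j\setminus\{\dagger\}$ by some class.*
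2. *The completion of $\mathrm{Sketch}(j,u,F)$ is a $j$-segment from $u$ conditioned to end in $F$.*
3. *For some $B=O(DL^4)$, the loop of any given call runs more than $B$ times with probability at most $2^{-L}$.*

From now on, a call aborts if it exceeds $B$ iterations or if one of its subcalls aborts. We serve a request by sketching the walk and filling the gaps from the top level down.

**Lemma 2.** *Each request $(s,\ell)$ has a sampler whose law $Q_{s,\ell}$ is within $2^{-L/2}$ of the $M$-walk in total variation. It uses words of $D^{O(1)}$ bits and tables of $SD^{O(1)}$ words shared by all requests. It has $D^{O(1)}$ phases, on a schedule that depends only on $J$. Each phase is a parallel step of $\ell D^{O(1)}$ processors, or a list of at most $\ell D^{O(1)-j}$ independent calls at one level $j$.*

The proofs are in Appendices A.1 and A.2.

### 3.2 Batch Execution

To execute many calls at once, we prepare the results of their subcalls in advance. The *type* of a subcall $\mathrm{Sketch}(j,u,G)$ is the pair $(u,G)$. We learn the demand for each type from random waves of doubling size. The constant $c_1$ below is large.

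> **Algorithm 2: Batch execution of $q$ calls at level $j+1$**
>
> 1. Let $r=\lceil\log q\rceil$. Independently put each call in wave $0$ with probability $2^{-r}$, and in wave $i\in\{1,\dots,r\}$ with probability $2^{i-1-r}$.
> 2. For $i=0,\dots,r$:
>    - By one recursive batch, prepare $8N+c_1BL$ fresh results of each type, where $N$ is the number of that type used by wave $i-1$ (zero if $i=0$).
>    - Run wave $i$ in lockstep. Answer each subcall with the next unused result of its type, and fail if there is none.

The success of this prediction depends only on the random assignment to waves. It holds however atypical the calls turn out to be, which gives a pointwise guarantee.

**Lemma 3.** *There is a circuit of size $(S+K)D^{O(1)}$ and depth $D^{O(1)}$ that takes any requests $(s_i,\ell_i)$ with $\sum_i\ell_i\le K$ and outputs every tuple of paths $(\pi_i)$ with probability at least*
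$$(1-2^{-L/2})\prod_iQ_{s_i,\ell_i}(\pi_i).$$

See Appendix A.3.

### 3.3 Repair by Random Restarts

The law $Q_{s,\ell}$ may still vanish on atypical paths. We repair this with a small amount of deliberate error. Let $\eta$ be a power of two in $[\epsilon/(8K),\epsilon/(4K)]$.

> **Algorithm 3: Sampling with restarts**
>
> 1. Independently declare each positive time of each request a *cut* with probability $\eta$.
> 2. At each cut, guess the state independently, giving every state probability at least $1/(2S)$.
> 3. Use Lemma 3 once to sample all the stretches that lead from a start or a guess up to the time before the next cut, or to the end of the request. Concatenate them.

Every path can be cut into stretches that the sampler handles well. Each cut costs a polynomial factor in probability, while the need for a cut is far rarer than that.

**Theorem 4.** *Algorithm 3 is a circuit of size $(S+K)\Gamma^{O(1)}$ and depth $\Gamma^{O(1)}$. For any requests of total length at most $K$, let $P$ be the law of independent $M$-walks and $Q$ the law of the output. Then $R_\alpha(P\|Q)\le\epsilon$.*

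See Appendix A.4.

### 3.4 From Walks to Grammars

A derivation tree can be both deep and branching, and its shape is unknown until it is sampled. We give its nodes random marks and split it into *spines*, each leading toward the highest mark below it. Each spine is a Markov chain of nearly the size of the grammar. With high probability over the marks, whatever the tree, any branch needed for the chunk meets only polylogarithmically many spines. Hence polylogarithmically many uses of Theorem 4 produce the chunk. Appendix A.5 gives the details.

## 4 Related Work

### 4.1 Scaling the Semantic Bandwidth

**Scaling laws.** Hutter (2021) and Michaud et al. (2023) derive power laws from collections of facts with Zipfian frequencies. The lower bound in Theorem 2 uses a similar collection, together with Shannon's counting argument.

**Parallel generation.** Speculative decoding (Leviathan et al., 2023), parallel sampling from conditional marginals (Anari et al., 2024) and diffusion language models (Jiang et al., 2025) reduce the number of sequential steps. Liu et al. (2023) simulate automata in small depth by composing transition maps at every position. These results do not reduce the total work below that of sequential generation.

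**Mass production.** Uhlig (1974) showed that a hardest Boolean function can be evaluated on many inputs for about the cost of one. There the inputs are given together. In Theorem 1, each lookup depends on the earlier ones.

**Hardness.** Theorem 3 combines the split-and-list reduction of Williams (2005) with the polynomial self-reduction of Ball et al. (2017). Worst-case quadratic hardness of regular expression matching is due to Backurs and Indyk (2016).

### 4.2 Likelihood-Free Chunk Generation

**Stitching walks.** The closest earlier work is that of Das Sarma et al. (2011), who join prepared walks at random centers and take $K$ steps in $\tilde O(\sqrt K)$ passes over a graph. Chen et al. (2021) use heavy and light vertices to obtain two passes and space $\tilde O(n\sqrt K)$ on $n$ vertices. Łącki et al. (2020) stitch walks from all vertices in parallel. Kapralov et al. (2021) learn stitching budgets from geometrically growing batches, and Algorithm 2 adapts that idea. Their total space has a term of order $SK^4$. These works guarantee correctness up to a small failure probability, which does not imply (1).

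**Other ingredients.** Skipping revisits is the shortcutting idea of Kelner and Mądry (2009) and Schild (2018). The weights $w$ form a Doob transform. Spine decompositions of branching processes are classical (Lyons et al., 1995). The prior over cuts in Algorithm 3 resembles the switching prior of Herbster and Warmuth (1998).

## 5 Conclusion and Future Work

For finite-state and context-free models, one generative step can serve almost as many tokens as the model has parameters, at almost the cost of one token. The loss is preserved on arbitrary data, and the resulting scaling law depends on compute and bandwidth through their product. Three questions remain open.

- **Overhead.** The factor $\Gamma^{O(1)}$ outweighs the saving at small $K$. Can it be made polylogarithmic?
- **Neural sources.** Theorem 1 shares the cost of stored knowledge among tokens. Which parts of a Transformer's computation can be shared in the same way?
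- **Training.** Can a likelihood-free objective learn generators that attain Theorem 2?

## References

- N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.
- A. Backurs, P. Indyk. Which regular expression patterns are hard to match? *FOCS*, 2016.
- M. Ball, A. Rosen, M. Sabin, P. N. Vasudevan. Average-case fine-grained hardness. *STOC*, 2017.
- K. Batcher. Sorting networks and their applications. *AFIPS*, 1968.
- L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. arXiv:2102.11251, 2021.
- A. Das Sarma, S. Gollapudi, R. Panigrahy. Estimating PageRank on graph streams. *J. ACM*, 2011.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- H. Jiang, N. Haghtalab, L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.
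- J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
- M. Kapralov, S. Lattanzi, N. Nouri, J. Tardos. Efficient and local parallel random walks. arXiv:2112.00655, 2021.
- J. Kelner, A. Mądry. Faster generation of random spanning trees. *FOCS*, 2009.
- J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. *STOC*, 2020.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
- R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.
- E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
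- A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. *STOC*, 2018.
- C. Shao, D. Li, F. Meng, J. Zhou. Continuous autoregressive language models. arXiv:2510.27688, 2025.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

## A Proof

### A.1 Proof of Lemma 1

**Sizes.** By the Chernoff bound, $|V_j|\le2SD^{-j}+O(L)$ except with negligible probability. With (2), this gives the first claim.

Each addition to $H_u$ multiplies $\lambda_u$ by at most $1-1/(2DL)$. By (3), $\lambda_u\ge2^{-2L}$ before each addition. Hence $|H_u|\le4DL^2$. One coloring therefore fails to isolate $b$ at $u$ with probability at most $1/2$, and all $L$ fail with probability at most $2^{-L}$. Take a union bound over $j,u,b$.

Finally, $|\mathcal F_j|\le D^{O(1)}+(2L+1)|\mathcal F_{j+1}|$. By (2), $|\mathcal F_j|\le D^{O(1)}$.

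**Correctness.** Use induction on the level. First suppose that the idle trials are performed one at a time, each appending its bridge. Let $\pi$ be a $j$-segment from $u$ to $b$, with probability $p(\pi)$. After completion, one trial appends $\pi$ with probability
$$\frac{P_j(u,b)w(b)}{Z(u)}\cdot\frac{p(\pi)}{P_j(u,b)}\qquad\text{or}\qquad\frac{mP_j(u,G)}{Z(u)}\cdot\frac{p(\pi)}{P_j(u,G)}\cdot\frac{w(b)}m,$$
according as $b$ is heavy or is assigned to $(G,m)$. Both equal $p(\pi)w(b)/Z(u)$.

So a trial succeeds with probability $h(u)/Z(u)$, and the next appended segment has law $p(\pi)w(b)/h(u)$. These probabilities telescope to the law of a $(j+1)$-segment conditioned to end in $F$. Formula (5) and the definition of a run factor the joint law of the idle trials and the following option. Skipping the idle trials therefore changes nothing.

**Few distinct endpoints.** Let $X_0=u,X_1,\dots,X_\tau$ be the endpoints of successive unconditioned $j$-segments, where $\tau$ is the first $t\ge1$ with $X_t\in V_{j+1}$. Except with negligible probability over the ranks, for all $j$ and $u$,
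$$\Pr(X_1,\dots,X_{\tau-1}\text{ include }DL\text{ distinct states})\le1/4. \tag{6}$$
For $j=J$ this holds because each segment ends at $\dagger$ with probability at least $1/2$. For $j<J$, run the walk without termination, so that it is independent of the ranks. Given this walk and $V_j$, each of the first $DL$ distinct endpoints lies in $V_{j+1}$ independently with probability $1/D$. The probability in (6) thus has mean at most $e^{-L}$ over the ranks. Markov's inequality and a union bound give (6).

Divide the walk into rounds, each ending at $\tau$ or when it has reached $DL$ distinct endpoints. By (6), the expected number of rounds is at most $4/3$. By (4), a step to a light endpoint repeats an endpoint of its round with conditional probability at most $1/2$. At most $DL$ steps of a round are not repeats. Hence, from every start,
$$\mathbb E[\#\text{distinct endpoints}]=O(DL),\qquad \mathbb E\sum_{t<\tau}\lambda_{X_t}=\mathbb E[\#\text{light steps}]=O(DL). \tag{7}$$

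**Conditioning.** We use the following tail bound. Suppose that terms in $[0,1]$ are accumulated along a process, and that after any history the expected remaining sum is at most $m\ge1$. Then the sum exceeds $3mt$ with probability at most $2^{-t}$ for each integer $t\ge1$. To see this, apply Markov's inequality each time the sum has grown by $2m$.

The event $X_\tau\in F$ has probability at least $2^{-2L}$ by (3). By the tail bound, both variables in (7) have mean $O(DL^2)$ conditionally on this event.

For the conditioned walk, put $\xi_t=h(X_t)/w(X_{t+1})$. Call step $t$ an *ascent* if $\xi_t<1/2$. We have
$$\mathbb E[\xi_t\mid X_0,\dots,X_t]\le1,\qquad \prod_{t<\tau}\xi_t=h(X_0),\qquad -\ln\xi\ge1-\xi+\tfrac16\mathbf 1[\xi<\tfrac12].$$
The terms are bounded and $\tau$ has finite mean. Summing over $t<\tau$ shows that the expected number of ascents is at most $6\ln(1/h(X_0))=O(L)$.

**Counting iterations.** Let $\nu(u)$ be the probability of an ascent from $u$. For each coloring, the classes disjoint from $H_u$ have total mass at most $\lambda_u$. So the color probes weigh at most $4L\lambda_uh(u)$.

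Every $b$ in a probed band has $w(b)>2h(u)$ and $\bar w(b)<2w(b)$. So the band probes weigh at most $2\nu(u)h(u)$.

A trial succeeds with probability $h(u)/Z(u)$. The expected number of probes spent on one step from $u$ is therefore at most $4L\lambda_u+2\nu(u)$. Summed over the conditioned walk, this is $O(DL^3)$. Every iteration that is not a probe reaches a new endpoint. Thus, after any history, the expected number of remaining iterations is $O(DL^3)$. The tail bound with $t=L$ proves the third claim. ∎

### A.2 Proof of Lemma 2

**One terminated walk.** Call $\mathrm{Sketch}(1,s,V_1)$, then $\mathrm{Sketch}(2,\cdot,V_2)$ from its endpoint, and so on until $\dagger$ is reached. The completion of the concatenated sketches is the walk from $s$ to $\dagger$. For $j=J,\dots,0$, perform two operations.

1. Replace each level-$j$ run by its sequence of bridges. Draw its length $t$ with probability proportional to $A^t(u,v)$, by binary search on partial sums. Then draw its midpoint $z$ with probability proportional to $A^{\lfloor t/2\rfloor}(u,z)A^{\lceil t/2\rceil}(z,v)$, and treat the two halves in parallel. Powers and partial sums are computed by repeated squaring.
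2. For each bridge $(j,u,b)$, take a class $G$ that isolates $b$ at $u$. Make $3DL^2$ independent calls to $\mathrm{Sketch}(j,u,G)$. Replace the bridge by the first result that ends at $b$, and abort if there is none.

By (4), each of these calls ends at $b$ with probability at least $1/(1+2DL)$. All of them miss with probability at most $e^{-L}$. Apart from aborts, both operations preserve the law of the completion. Together they leave only gaps of level below $j$, so at the end no gaps remain.

Distinct level-$j$ bridges begin at distinct visits of the final walk to $V_j\setminus\{\dagger\}$. Each such visit terminates the walk with probability at least $\frac12D^{j-J}$. So there are more than $2LD^{J-j}$ such bridges with probability at most $e^{-L}$. We abort if the drawn run lengths imply more than this.

A level-$j$ sketch has at most $(2B)^j\le D^{j+O(1)}$ entries. With (2), these bounds give the stated numbers of processors and calls.

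**Reaching length $\ell$.** Averaged over the ranks, the walk terminates before making $D^{J-1}\ge\ell$ ordinary steps with probability at most
$$D^{J-1}\sum_{j=0}^JD^{-j}\cdot\tfrac12D^{j-J}=\frac{J+1}{2D}\le\frac12.$$
Use $L$ independent systems of ranks and colorings in succession. Start each walk at the state where the previous one terminated. By the strong Markov property, the concatenation follows the modified chain.

Averaged over the systems, all $L$ walks are short with probability at most $2^{-L}$. By Markov's inequality and a union bound, we can fix the systems so that all satisfy Lemma 1 and this probability is negligible for every $s$. Output the first $\ell$ steps. The uniform jumps change their law by at most $K2^{-L}$.

**Tables and precision.** For each $J$ and each system, store the ranks, the colors, and the sets $H_u$ with their probabilities. Store also $P_j(u,G)$ and its rounding to a power of two, for all states $u$ and all $G\in\mathcal F_j$.

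A level-$0$ call with target $G$ is a mixture of termination, a uniform state of $G\setminus\{\dagger\}$, and an original transition into $G$. It is sampled by binary search in a table with $O(S)$ entries per target. In total there are $SD^{O(1)}$ entries.

The weight bounds in Appendix A.1 give $Z(u)\le4L+3$. By (3), each trial ends its call with probability at least $2^{-3L}$. Runs of length $2^{4L}$ or more thus have negligible probability, and we may replace $(I-A)^{-1}$ by $\prod_{i<4L}(I+A^{2^i})$. The matrices have order at most $B$.

Every random choice now depends on numbers obtained from the tables by $D^{O(1)}$ additions, multiplications and divisions of nonnegative numbers. Apart from its own rounding, one such operation at most doubles the largest error in the logarithm. Floating-point numbers and random words of $D^{O(1)}$ bits therefore make each choice accurate to $2^{-L}$ in total variation. There are $KD^{O(1)}$ choices and calls in all, so the total error from rounding and aborts is negligible. ∎

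### A.3 Proof of Lemma 3

Here a call means the finite-precision procedure, with an abort counted as one of its possible results.

**Distribution.** We show by induction that the output law of a level-$j$ batch is pointwise at least $1-\delta_j$ times the law of independent calls, with $\delta_j$ negligible. Level-$0$ calls are executed directly, so $\delta_0=0$.

At level $j+1$, first imagine that every wave has an infinite supply of independent results of each type. Each subcall receives a result that has not been examined. Hence the executions of the $q$ calls are independent, have the correct laws, and are independent of the assignment to waves.

Condition on all these executions and fix a type. Its demand $N_i$ in wave $i$ is a sum of independent variables in $[0,B]$. The means satisfy $m_0\le B$ and $m_i\le2m_{i-1}$. By the Chernoff bounds, except with negligible probability,
$$m_i/2-O(BL)\le N_i\le2m_i+O(BL)$$
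for all waves and types. Then $N_0\le c_1BL$ and $N_i\le8N_{i-1}+c_1BL$, so the finite supplies suffice. This holds conditionally on every value of the executions.

The actual supplies come from at most $L$ recursive batches. The law of each dominates $1-\delta_j$ times its ideal law. Hence $\delta_{j+1}$ can be taken to be $L\delta_j$ plus a negligible term. By (2), it is negligible.

**Resources.** Let $q_j$ bound the size of a level-$j$ batch, and $t_j$ its parallel time. In a lockstep round, results are handed out by sorting and prefix sums. We have
$$q_j\le8Bq_{j+1}+c_1BL\,|V_j||\mathcal F_j|,\qquad t_{j+1}\le L\,(t_j+D^{O(1)}).$$
Since $B=O(DL^4)$, Lemma 1 gives
$$q_jD^j\le O(L^4)\,q_{j+1}D^{j+1}+(S+K)D^{O(1)}.$$

Run all requests with the same $J$ together, phase by phase. By Lemma 2, each initial batch has $q_jD^j\le KD^{O(1)}$. By (2), every batch below it has $q_jD^j\le(S+K)D^{O(1)}$, and $t_j\le D^{O(1)}$. The sketches of a batch occupy $q_j(2B)^jD^{O(1)}$ words. So the whole computation uses $(S+K)D^{O(1)}$ processors and memory words for $D^{O(1)}$ steps. There are $D^{O(1)}$ phases, so the total pointwise loss is negligible.

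**Conversion to a circuit.** Hardwire the tables. To simulate one parallel memory access, sort the accesses and the memory cells together by address with a sorting network (Batcher, 1968). Pass values within each address by a prefix circuit, and sort back. This costs a factor polynomial in the word length and in $\log(S+K)$, which is $D^{O(1)}$. ∎

### A.4 Proof of Theorem 4

The size and depth follow from Lemma 3. Put $\delta=2^{-L/4}$. Call a path $\pi$ of length $\ell\ge1$ from $s$ *bad* if $Q_{s,\ell}(\pi)<(1-\delta)M(\pi)$. Paths of length zero are never bad. Since $\delta\,M(\text{bad})$ is at most the total variation distance, Lemma 2 gives $M(\text{bad})\le\delta$ for each $(s,\ell)$.

Given a path, define cuts greedily. Extend the current stretch until the first time $t$ at which it would become bad. Put a cut at $t$, and begin a new stretch from the state at time $t$. None of the resulting stretches is bad.

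Under $M$ the cuts are stopping times, and each stretch ends in a cut with conditional probability at most $K\delta$. The numbers $f_i$ of cuts in the requested walks are therefore independent and satisfy
$$\Pr(f_i\ge k)\le(K\delta)^k.$$

Algorithm 3 can output a tuple $\pi$ by choosing exactly its greedy cuts, guessing their states correctly, and sampling its stretches. The transitions into the cuts have probability at most one under $M$. So Lemma 3 gives
$$Q(\pi)\ge(1-\eta)^K(1-\delta)^{K+1}\Big(\frac{\eta}{2S}\Big)^{\sum_if_i}P(\pi).$$
Let $z=K\delta(2S/\eta)^{\alpha-1}$. Since $L\ge c_0\alpha\log(SK/\epsilon)$, a large $c_0$ makes both $Kz$ and $(K+1)\delta$ at most $\epsilon/8$. There are at most $K$ requests, so
$$R_\alpha(P\|Q)\le2K\eta+2(K+1)\delta+\frac K{\alpha-1}\ln\sum_{k\ge0}z^k\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4 .\qquad∎$$

### A.5 Proof of Theorem 1

We use two standard facts (Mironov, 2017). Post-processing does not increase $R_\alpha$. If the conditional laws in each of $r$ adaptive stages always have divergence at most $\epsilon'$, then the joint laws have divergence at most $r\epsilon'$.

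The next $K$ rules depend only on the top $K$ stack symbols. Pad these below with start symbols. The sequence of rules is the preorder traversal of a forest of independent, possibly infinite, derivation trees rooted at these symbols. We first describe a sampler that uses exact Markov chain walks.

**Marks.** Let $g=\lceil\log K\rceil+1$, $L_0=\lceil c_0\log(SK/\epsilon)\rceil$ and $K'=2^gL_0$. Give each node an independent mark in $\{0,\dots,g\}$, which is at least $i$ with probability $2^{-i}$.

An *attempt* generates the preorder up to and including the first node marked $g$. Make $L_0$ attempts, each starting afresh from the stack left by the previous one. By the strong Markov property, this generates the grammar's rule sequence with independent marks, up to the $L_0$-th mark $g$. Consider three conditions.

- (a) Each attempt has at most $K'$ nodes.
- (b) For each $i<g$, an interval of an attempt with no mark above $i$ has fewer than $L_0$ marks equal to $i$.
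- (c) Some attempt has at least $K$ nodes.

They depend only on the sequence of marks. Conditionally on any rule sequence, one of them fails with probability at most
$$L_0e^{-L_0}+gL_0K'2^{-L_0}+2^{-L_0}\le\epsilon/8. \tag{8}$$

**Spines.** The *grade* of a node is the largest mark in its subtree. Infinite subtrees almost surely have grade $g$. Given the nonterminal and grade of a node, its rule, its mark and its children's grades have a fixed conditional law. Given these, the children's subtrees are independent, each conditioned only on its own grade.

If the mark of a node is below its grade, its *heir* is its leftmost child of the same grade. A *spine* is a maximal chain of heirs. It ends at a node whose mark equals its grade.

A spine is a Markov chain that alternates between pairs (nonterminal, grade) and triples (rule, mark, children's grades). We make its last state absorbing. We also add a state for each bare nonterminal, from which one step draws a grade. This chain has $O(Sg^3)$ transitions.

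**Executing an attempt.** Draw the grades of the first $K'$ roots. Activate the roots up to and including the first one of grade $g$. In each *generation*, grow the spine of every active node. Then activate all children that lie off these spines, except that on the spine of grade $g$ only left siblings of heirs are activated. The nodes expanded in this way are exactly the nodes of the attempt. The grades of unexpanded nodes are discarded.

Grades do not increase along a branch. The spines of a grade $i<g$ that meet one branch lie in a single subtree of grade $i$, and they end at distinct nodes marked $i$. That subtree is an interval of the preorder, so by (b) there are fewer than $L_0$ of them. Hence $gL_0+1$ generations suffice.

Within a generation, in round $r=0,1,\dots$, every unfinished spine requests $2^r$ more nodes, that is, $2^{r+1}$ steps. Such a spine has at least $2^r$ nodes. By (a), each round requests at most $2K'$ steps in total, and there are at most $\log K'+1$ rounds.

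Pointer jumping along an Euler tour of the generated forest gives its preorder. Prefix sums then extract the tokens and the remaining stack, both after an attempt and after the first $K$ rules. As in Appendix A.3, this bookkeeping is a circuit of size $(S+K)L_0^{O(1)}$ and depth $L_0^{O(1)}$. The sampler returns a fixed output if it exceeds one of these limits, obtains fewer than $K$ rules, or receives an invalid path.

**Divergence.** Let $P$ be the true law of the next $K$ tokens and the new stack. Let $P'$ be the law of this sampler with exact walks. By (8), $P'\ge(1-\epsilon/8)P$ pointwise.

The sampler takes all its randomness from $L_0^{O(1)}$ batches of walks. Implement them by Theorem 4 with parameters $O(Sg^3)$, $2K'$ and $\epsilon/L_0^{O(1)}$. This changes $\Gamma$ only polynomially. By composition and post-processing, the resulting law $Q$ satisfies $R_\alpha(P'\|Q)\le\epsilon/2$. Therefore
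$$R_\alpha(P\|Q)\le R_\alpha(P'\|Q)+\frac\alpha{\alpha-1}\ln\frac1{1-\epsilon/8}\le\epsilon .$$
This holds for every stack. Composition over $\lceil T/K\rceil$ steps gives the bound on $R_\alpha(P_T\|Q_T)$.

For (1), assume that $\mathrm{KL}(\mu_T\|P_T)$ is finite. The Donsker–Varadhan inequality states that $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|P)+\ln\mathbb E_Pe^\phi$. With $\phi=(\alpha-1)\ln(P_T/Q_T)$ it gives
$$\mathbb E_{\mu_T}\ln\frac{P_T}{Q_T}\le\frac{\mathrm{KL}(\mu_T\|P_T)}{\alpha-1}+R_\alpha(P_T\|Q_T).$$
Add $\mathrm{KL}(\mu_T\|P_T)$ to both sides. ∎

### A.6 Proof of Theorem 2

Put $G=CK$.

**Upper bound.** Apply Theorem 1 with $\alpha=2$ and $\epsilon=G^{-a}$. For $S\le G$, the overhead is $G^{o(1)}=C^{o(1)}$. So some $S=G^{1-o(1)}$ gives a generator of size at most $G$. By (1), its loss is at most $2S^{-a}+G^{-a}=G^{-a+o(1)}$.

**Lower bound.** A generator of size at most $G$ has a description of $O(G\log G)$ bits. Choose $m=2^k=\Theta(G\log G)$ at least twice this length. Define $p<1/2$ by $p(\ln(1/p)+2)=(4m)^{-a}$, so that $p=G^{-a+o(1)}$.

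For $\theta\in\{0,1\}^m$, let $\mu^\theta$ emit independent sentences of $k+2$ bits. With probability $1-p$ the sentence is all zeros. Otherwise it is $(1,i,\theta_i)$, with $i$ uniform in $\{0,1\}^k$.

A binary tree of states realizes $\mu^\theta$ exactly with at most $4m$ rules. Each token equals $1$ with probability at most $p$, so the two-rule Bernoulli$(p)$ model has loss at most $p(\ln(1/p)+2)=(4m)^{-a}$. Hence $\mu^\theta\in\mathcal M_a$.

Fix $T$ in the stated range and let $\theta$ be uniform. Let $W$ describe the best generator for $\mu^\theta_T$, and draw $X\sim\mu^\theta_T$. Let $E$ be the set of indices that appear in the first $t=\lfloor T/(k+2)\rfloor$ sentences. It is independent of $(\theta,W)$. Since $tp\le m$, it contains each index with probability at least $tp/(2m)$. Therefore
$$\mathbb E\,\mathrm{KL}(\mu^\theta_T\|Q^W_T)\ge I(\theta;X\mid W)\ge H(\theta_E\mid E,W)\ge\sum_i\Pr(i\in E)\,H(\theta_i\mid\theta_{<i},W)\ge\frac{tp}{2m}H(\theta\mid W).$$
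Now $H(\theta\mid W)\ge(m/2)\ln2$. So for some $\theta$, every generator has loss $\Omega(p/k)=G^{-a+o(1)}$ per token at length $T$. ∎

### A.7 Proof of Theorem 3

Suppose that such circuits exist for all large $S$. Fix $k$, and consider $k$-CNF formulas on $n$ variables, padded to $m=n^{O(1)}$ clauses. Put $n_1=\lceil n/(1+\kappa)\rceil$, $T=2^{n-n_1}$ and $d=mn_1$. Let $p=n^{O(1)}$ be a prime larger than $d+1$.

A *block* is an array $y\in\mathbb F_p^{m\times n_1\times\{0,1\}}$. For $u\in\{0,1\}^{n_1}$, define
$$f_u(y)=\prod_{c=1}^m\Big(1-\prod_{i=1}^{n_1}(1-y_{c,i,u_i})\Big).$$

**The model.** In its first step, the model chooses a hidden uniform $u$. It then emits uniform blocks, one entry at a time, and maintains the sum $z$ of their values under $f_u$. After each block, with probability $1/(2T)$, it emits a special token encoding $z$, followed by blanks forever. Otherwise it emits a separator and continues.

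Its state consists of $u$, a position in the block, two partial products and $z$. So it has $2^{n_1}n^{O(1)}$ rules. Take $S=2^{n_1}n^{O(1)}$ large enough that $K$ tokens hold $T$ blocks and their markers. Then $2^n\le SK\le2^nn^{O(1)}$.

**Likelihoods reveal counts.** Let $\mathcal Y$ be the set of tuples $Y=(y^1,\dots,y^T)$ of blocks. The chunk that consists of $Y$ and ends with $z$ has probability $\omega N(Y,z)/|\mathcal Y|$, where
$$N(Y,z)=\#\Big\{u:\sum_tf_u(y^t)=z\Big\},\qquad \omega=\frac{2^{-n_1}}{2T}\Big(1-\frac1{2T}\Big)^{T-1}\ge\frac{2^{-n}}4.$$
The circuit has total error at most $4^{-n}$. After multiplying its outputs by $|\mathcal Y|/\omega$, the error summed over $z$ has mean at most $4\cdot2^{-n}$ for uniform $Y$. Rounding therefore recovers every $N(Y,z)$, except with probability $O(2^{-n})$. This computes
$$\Phi(Y)=\sum_zzN(Y,z)=\sum_{u,t}f_u(y^t)\in\mathbb F_p,$$
which is a polynomial of degree at most $d$.

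**Counting assignments.** Given a formula, index the blocks by the assignments $t$ to its last $n-n_1$ variables. Set $y^t_{c,i,v}=1$ if clause $c$ is satisfied by $t$ or by giving variable $i$ the value $v$, and set it to $0$ otherwise. At this point $Y^*$, the value $\Phi(Y^*)$ is the number of satisfying assignments modulo $p$.

For uniform $Y$, each point $Y^*+rY$ with $r=1,\dots,d+1$ is uniform. Evaluating $\Phi$ at these points and interpolating gives $\Phi(Y^*)$, except with probability $O(d2^{-n})$. Repeat for $n+1$ different primes. Their product exceeds $2^n$, so all the residues vanish exactly when the formula is unsatisfiable.

A formula has $n^{O(1)}$ bits. A majority of $n^{O(1)}$ repetitions is therefore correct on all formulas for some fixed choice of the randomness. The resulting circuit has size
$$\big(2^{(1-\gamma)n}+2^{\kappa n/(1+\kappa)}\big)\,n^{O(1)}.$$
Its exponential rate is below one and does not depend on $k$. This contradicts nonuniform SETH. ∎
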